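# Unsupervised Learning Under Unimodal Clusterwise Elliptical Distributions: Universal Rigidity, Near-Bayes Clustering, and Cluster Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider mixtures of elliptical distributions on $\mathbb R^p$, $p\ge2$, whose clusters share an unknown scatter matrix and an unknown nonincreasing density generator. We prove that the distance between the labeled distributions of two such mixtures is at most an absolute constant times the sum of their Bayes errors and the distance between their unlabeled distributions. The constant does not depend on the dimension, the numbers of clusters, the cluster probabilities, the scatter matrices, or the generators. No smoothness, moment, or separation condition is imposed. Consequently, a single procedure that knows neither the generator nor the number of clusters has misclustering probability at most a constant multiple of the Bayes error, plus an explicit sampling term. The inequality fails in dimension one, and it fails if the clusters have their own scales. The proof rests on a dimension-free form of the fact that ellipsoids do not tile space.

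## 1 Introduction

Cluster analysis tries to do without labels what a classifier does with them. Its natural benchmark is the Bayes error, attained by a classifier that knows every cluster distribution. When those distributions have unknown form, it is not evident that this benchmark can be approached. The same data might admit two very different descriptions, each with clearly distinct clusters.

Teng, Fan, Chiang, Huang and Lim (2026) study this problem under a semiparametric clusterwise elliptical distribution (SCED), in which the clusters share a scatter matrix and an unspecified generator. Their theory confines the parameter of each subject to a neighborhood of its true cluster center. This localization encodes the latent labels, and they point out that their algorithm does not enforce it. Their simulations also show a breakdown under strong imbalance. We ask what can be guaranteed without localization, uniformly over the model.

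Two lines of earlier work bear on this question. The first concerns flexible cluster distributions. Identifiability is known for specified elliptical families (Holzmann, Munk and Gneiting, 2006), for most univariate symmetric location mixtures with two or three components (Hunter, Wang and Hettmansperger, 2007), and for nonparametric mixtures under regularity and separation conditions (Aragam et al., 2020). Coretto and Hennig (2023) analyze elliptical fits to well-separated populations, and Feng and Zhuang (2026) treat an unknown common generator in sparse high-dimensional models. Identifiability alone gives no useful uniform bound, since even Gaussian mixtures can require samples exponential in the number $k$ of clusters (Moitra and Valiant, 2010).

The second line obtains quantitative guarantees from separation. Spherical Gaussian mixtures can be learned when their centers are of order $\sqrt{\log k}$ apart (Regev and Vijayaraghavan, 2017; Kwon and Caramanis, 2020). Davis, Díaz and Wang (2021) allow an unknown common covariance and match the exponential order of the Bayes error. Meilă (2006) shows that, under a spectral condition, all good $k$-means partitions are close. The closest work in spirit is that of Romanov, Bendory and Ordentlich (2022). From a study of random centers with equal weights and known Gaussian noise, they suggest that the Bayes error itself governs the difficulty of learning.

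Our contributions are threefold.

1. We prove a rigidity inequality showing that a small Bayes error suffices to determine the clusters, for every arrangement of centers and every unknown unimodal generator.
2. We construct an estimator whose misclustering probability is within an absolute factor of the Bayes error, up to sampling error. It tolerates departures from the model and yields an estimator of $k$.
3. We give a global guarantee for the population classification likelihood.

Section 2 describes the model, Section 3 defines the estimator, and Section 4 states the results. Section 5 discusses their limits. All proofs are in the Appendix. Throughout, $K$ denotes an absolute constant that may change from line to line.

## 2 Clusterwise and Levelwise Elliptical Distributions

We represent the joint law of $X\in\mathbb R^p$ and a latent label $C$ by the finite family $a=(a_c)$, where $a_c$ is $P(C=c)$ times the density of $X$ given $C=c$. Define
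$$f_a=\sum_c a_c,\qquad \psi_a=\max_c a_c,\qquad B(a)=\int(f_a-\psi_a).$$
Thus $f_a$ is the density of the unlabeled data and $B(a)$ is the Bayes error.

The labeled distance between two families is
$$D(a,b)=\min\sum_c\|a_c-b_c\|_1 ,$$
where both families are padded with zero functions and the minimum is over relabelings. The numbers of clusters may differ. Let $M(a,b)$ be the error probability under $a$ of the rule $\arg\max_c b_c(X)$, after the best one-to-one relabeling. Directly from the definitions,
$$\|f_a-f_b\|_1\le D(a,b),\qquad |B(a)-B(b)|\le D(a,b),\qquad M(a,b)\le B(b)+D(a,b).\tag{2.1}$$

For a positive-definite $\Sigma$ with $\det\Sigma=1$, write $|z|_\Sigma=(z^\top\Sigma^{-1}z)^{1/2}$. The SCED is
$$a_c(x)=\omega_c\,g(|x-\mu_c|_\Sigma),\qquad c=1,\dots,k,\tag{2.2}$$
where $\omega_c>0$, $\sum_c\omega_c=1$, and $g(|x|)$ is a probability density. The overall scale is absorbed in $g$. We impose two assumptions.

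- **A1.** $p\ge2$.
- **A2.** $g$ is nonincreasing on $(0,\infty)$.

Let $\mathcal M$ be the set of all such families, over all $k$. It contains normal, $t$, Laplace and uniform clusters and all normal scale mixtures. Generators may have jumps, plateaus, a pole at zero, or arbitrarily heavy tails.

Under A2 the model has a levelwise representation. Up to a null set, $\{a_c>t\}$ is empty or an ellipsoid with center $\mu_c$ and radius $r_g(t/\omega_c)$, where $r_g(y)=\sup\{r:g(r)>y\}$ and $\sup\emptyset=0$. Let $v_g(y)$ be the volume of a ball of radius $r_g(y)$, and let $\nu_g$ be the image of the probability measure $v_g(y)\,dy$ under $r_g$. Each cluster distribution is the $\nu_g$-mixture of uniform laws on concentric ellipsoids. Chia and Nakano (2008) use this classical representation for another clustering purpose.

If $N_t(x)$ counts the clusters with $a_c(x)>t$, then
$$B(a)=\int_0^\infty\!\!\int (N_t-1)_+\,dx\,dt.\tag{2.3}$$
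A small Bayes error therefore means that, on average over levels, the ellipsoids nearly form a packing.

## 3 Estimation and Clustering

### 3.1 Penalized Minimum-Distance Estimation

Let $\mathcal S_d$ consist of the elements of $\mathcal M$ whose generator is a step function with $m$ steps, where $p^2+kp+m\le d$. For a signed measure $Q$, set
$$\|Q\|_d=\sup_{s,s'\in\mathcal S_d}\big|Q\{\psi_s>\psi_{s'}\}\big|.$$
Let $P_n$ be the empirical law of $X_1,\dots,X_n$, and let $P_s$ have density $f_s$. Put $\lambda_d=K_0(d\log d/n)^{1/2}$, with the absolute constant $K_0$ chosen in Appendix A.4. For $s\in\mathcal S_d$, define
$$T(s,d)=B(s)+\lambda_d+\sup_{d'\ge d}\big(\|P_n-P_s\|_{d'}-\lambda_{d'}\big)_+ .\tag{3.1}$$

Let $(\hat b,\hat d)$ minimize $T$ to within $1/n$. Since $T$ is continuous in $s$ for the distance $D$, the choice can be made measurably from countable dense sets. A point $x$ is assigned to $\arg\max_c\hat b_c(x)$.

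This is the minimum-distance method of Yatracos (1985), penalized in the spirit of Biau and Devroye (2005). The added term $B(s)$ favors fits with distinct clusters.

### 3.2 Selecting the Number of Clusters

For a resolution $t>0$, let $\hat k(t)$ be the number of clusters of $\hat b$ with probability greater than $t$.

## 4 Nonasymptotic Properties

### 4.1 Rigidity of the Cluster Partition

**Theorem 1.** *There is an absolute constant $K$ such that, under A1 and A2, all $a,b\in\mathcal M$ satisfy*
$$D(a,b)\le K\big\{B(a)+B(b)+\|f_a-f_b\|_1\big\}.\tag{4.1}$$
*The two mixtures may have different generators, scatter matrices and numbers of clusters.*

*Proof.* See Appendix A.3. ∎

The mechanism is geometric. In an approximate packing, curvature leaves a thin, nearly empty layer around each ellipsoid. That layer is visible in the unlabeled density, and a second packing can reproduce it only by containing nearly the same ellipsoid. Much smaller ellipsoids could fill the layer. With a common generator, however, their clusters would overlap at lower levels.

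**Remark 1.** The following examples show the limits of (4.1).

- For $p=1$, the uniform law on an interval is the mixture of the uniform laws on its halves. The right side vanishes, while $D=1$. Cubes in place of ellipsoids give a similar example in every dimension.
- The clusters cannot have individual scales. By Vitali's covering theorem, a ball can be almost filled by finitely many small disjoint balls. The right side then tends to zero, while $D\to2$.
- The linear order is optimal. Take uniform clusters on disjoint balls, and split one of probability $\epsilon$ into two identical halves. Then $f_a=f_b$, $B(a)=0$, $B(b)=\epsilon/2$ and $D=\epsilon$.

### 4.2 Oracle Property of the Estimator

Let $\varepsilon_m(g)$ be the $L^1(\mathbb R^p)$ distance from $g(|x|)$ to the densities whose generators are nonincreasing with at most $m$ steps. It tends to zero as $m\to\infty$ for every $g$. For $a\in\mathcal M$ with $k$ clusters, define
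$$r_n(a)=\inf_{m\ge1}\Big\{\sqrt{\frac{(p^2+kp+m)\log n}{n}}+\varepsilon_m(g)\Big\}.$$

**Theorem 2.** *Let $n\ge2$ and $p\ge2$. Let $q=(q_c)$ be any joint law, not necessarily elliptical, and let $X_1,\dots,X_n$ be independent with density $f_q$. For every $a\in\mathcal M$,*
$$E\{M(q,\hat b)+D(q,\hat b)\}\le K\{B(q)+D(q,a)+r_n(a)\}.\tag{4.2}$$
*If $q$ has $k^*$ clusters, each of probability at least $2t$, then $P(\hat k(t)\ne k^*)$ is at most $1/t$ times the right side of (4.2). If $\log g(|U|)$ has finite variance $\sigma^2$ when $U$ has density $g(|x|)$, then*
$$r_n(a)\le K\Big\{\sqrt{\frac{(p^2+kp)\log n}{n}}+\Big(\frac{(1+\sigma)\log n}{n}\Big)^{1/3}\Big\}.\tag{4.3}$$

*Proof.* See Appendix A.4. ∎

When the model is correct, take $a=q$. Along any sequence of models with $r_n(a)\to0$, the expected misclustering probability then tends to zero if and only if the Bayes error does. The dimension, the number of clusters and the imbalance may all diverge.

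For log-concave clusters, $\sigma^2\le p$ (see Fradelizi, Madiman and Wang, 2016). In that case it suffices that $(p^2+kp)\log n=o(n)$.

### 4.3 The Classification Likelihood

The population classification likelihood (Symons, 1981), maximized over the partition, is $E\log\psi_b(X)$. It underlies the alternation between pseudo-likelihood estimation and reassignment in Teng et al. (2026). Its maximizers are generally biased under overlap (Bryant and Williamson, 1978). The next result bounds that bias, however many clusters are fitted.

**Theorem 3.** *Let $a,b\in\mathcal M$, where $a$ has $k$ clusters, and let $X$ have density $f_a$. If $E\log\{\psi_b(X)/\psi_a(X)\}\ge0$, then*
$$M(a,b)+D(a,b)\le K\sqrt{B(a)\log k}.$$

*Proof.* See Appendix A.4. ∎

## 5 Concluding Remarks and Future Challenges

In the unimodal SCED, ignorance of the labels, the generator and the number of clusters costs at most a constant factor in the error probability, apart from sampling error.

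The constant from our proof is large, so the results are informative when the Bayes error is small. We claim no efficient algorithm for (3.1). Assumption A2 excludes shell-shaped generators, including model M1 in the simulations of Teng et al. (2026). We do not know whether Theorem 1 holds without A2, or whether the square root in Theorem 3 can be removed.

# Appendix

An ellipsoid is an open set $G=\{x:|x-m|_\Sigma<r\}$ with $\det\Sigma=1$. Its radius is $r=\operatorname{rad}G$ and its volume is $|G|$. Let $G^s$ be its concentric dilate of radius $re^{s/p}$, so that $|G^s|=e^s|G|$.

Fractions of $\partial G^s$ refer to the uniform law in coordinates that make $G$ a ball. If a set $S$ covers the fraction $\phi(s)$ of $\partial G^s$, then $|S|=|G|\int e^s\phi(s)\,ds$. No constant below depends on $p$.

## A.1 Technical Lemmas

We use the following standard facts.

- **F1.** If $w$ is uniform on the unit sphere of $\mathbb R^p$ or $\mathbb R^{p-1}$, then $P(|w_1|\le\lambda/\sqrt p)\le K\lambda$.
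- **F2.** A linear or quadratic form $Q$ of a uniform unit vector satisfies $\|Q\|_j\le(j-1)\|Q\|_2$ for $j\ge2$. This follows from Gaussian hypercontractivity (Janson, 1997, Chapter 5) and the independence of the length and direction of a standard normal vector.
- **F3.** If $H_t$ is convolution with $N(0,t^2I)$, then $\|\sup_t|H_tu|\|_2\le K\|u\|_2$ in every dimension (Stein, 1970, Chapter III).
- **F4.** If $Q$ is a trigonometric polynomial of degree at most two and $J$ is a measurable subset of an interval $I$, then $\sup_I|Q|\le(K|I|/|J|)^4\sup_J|Q|$ (Nazarov, 1993).
- **F5.** If $u\ge0$ is even and integrable with convex upper level sets, and $S$ is symmetric and convex, then $\int_{S+tz}u$ is nonincreasing in $t\ge0$ (Anderson, 1955).
- **F6.** Give a circle total measure one, and let $Z$ be a measurable subset. A finite union of arcs, each with a fraction at least $\gamma$ in $Z$, has measure at most $2|Z|/\gamma$. This holds because a minimal subcover covers no point three times. Consequently, if arcs $I_i$ are disjoint outside $Z$ and $J_i\subset I_i$ satisfies $|J_i|\le\gamma|I_i|$, then
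$$\Big|\bigcup_i J_i\Big|\le2\gamma+4|Z|.$$
Indeed, the arcs lying less than half in $Z$ have total length at most two.

**Lemma A.1.** *There is an absolute $\gamma_1>0$ such that the following hold for all ellipsoids $E,F$.*

*(i) Let $0<s\le\gamma_1$. If $F$ misses at most a fraction $\gamma_1$ of $\partial E^{-s}$ and covers at most a fraction $\gamma_1$ of $\partial E^s$, then $|E\triangle F|\le Ks|E|$.*

*(ii) If $\delta=|E\triangle F|/|E|\le\gamma_1^2/2$, then $|F\setminus E^t|\le K\delta^2|E|/t$ for every $t>0$.*

*Proof.* By an affine map, take $E$ to be the unit ball. In both cases $F$ contains two antipodal points, hence the origin. Write $F=\{x^\top Ax+2z^\top x<1\}$, and let $\varrho(u)$ be its radial function. For uniform $u$, we have $|E\triangle F|/|E|=\|\varrho^p-1\|_1$. Moreover,
$$2z^\top u=\frac1{\varrho(u)}-\frac1{\varrho(-u)},\qquad u^\top Au=\frac1{\varrho(u)\varrho(-u)}.$$

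(i) With probability at least $1-4\gamma_1$, both $|p\log\varrho(\pm u)|\le s$. On that event $Q_1=pz^\top u$ and $Q_2=pu^\top(A-I)u$ are at most $Ks$ in absolute value. By F2 and the Paley–Zygmund inequality, $P(|Q_i|\ge\|Q_i\|_2/2)\ge1/144$. Hence $\|Q_i\|_2\le Ks$ whenever $\gamma_1<1/576$.

The second-moment formulas on the sphere give $|z|=\|Q_1\|_2/\sqrt p$ and $\|A-I\|_F\le\|Q_2\|_2$. For small $\gamma_1$, the identity
$$1/\varrho=z^\top u+\{(z^\top u)^2+u^\top Au\}^{1/2}$$
therefore implies $p|\log\varrho|\le K(|Q_1|+|Q_2|)$ for every $u$. Expanding the exponential and using F2, we get
$$\|\varrho^p-1\|_2\le\sum_{j\ge1}\frac{(Kjs)^j}{j!}\le Ks,\tag{A.1}$$
after decreasing $\gamma_1$ if necessary. This proves (i).

(ii) We may assume $\delta>0$. By Markov's inequality, the hypothesis of (i) holds with $s=2\delta/\gamma_1$. Now apply (A.1) and the bound $(\varrho^p-e^t)_+\le(\varrho^p-1)^2/t$. ∎

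A finite family of ellipsoids is *separated* if its members have a common $\Sigma$ and their centers are at least $p^{-1/2}$ apart in $|\cdot|_\Sigma$. Their radii are arbitrary.

Through Appendix A.2, fix two separated families $\mathcal A$ and $\mathcal B$, possibly with different matrices. A *member* belongs to one of the two. Let $N_{\mathcal A}(x)$ and $N_{\mathcal B}(x)$ count the members containing $x$, and put
$$\eta=\int\big\{(N_{\mathcal A}-1)_++(N_{\mathcal B}-1)_++|N_{\mathcal A}-N_{\mathcal B}|\big\}.$$
Let $Z$ be the set where the integrand is positive. Then $|Z|\le\eta$, and $N_{\mathcal A}=N_{\mathcal B}\le1$ outside $Z$. For every measurable $S$, summing over all members gives
$$\sum_G|G\cap S|\le2|S|+\eta.\tag{A.2}$$
Call a member $G$ *$\kappa$-clean* if $|Z\cap G^1|\le\kappa|G|$.

**Lemma A.2.** *The members that are not $\kappa$-clean have total volume at most $K\eta/\kappa^2$.*

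*Proof.* Treat each family in volume-preserving coordinates that make its members balls. Let $G$ have radius $r$. We claim that $H_{r/p}1_G\ge1/K$ on $G^1$. By F5, the infimum of this function over $G^1$ is
$$P\big(e^{2/p}+2e^{1/p}\xi_1/p+|\xi|^2/p^2<1\big),\qquad \xi\sim N(0,I).$$
For large $p$, the event contains $\{-4\le\xi_1\le-3,\ |\xi|^2\le2p\}$, whose probability is bounded below. For each of the finitely many remaining $p$, it has positive probability. The claim follows.

Put $u=\sup_tH_t1_Z\le1$. By the symmetry of $H_t$,
$$|Z\cap G^1|\le K\int_GH_{r/p}1_Z\le K\int_Gu.$$
If $G$ is not $\kappa$-clean, Cauchy–Schwarz gives $\kappa^2|G|\le K\int_Gu^2$. Summing over the family and using F3, we obtain $\sum_G\int_Gu^2\le\int u^2+\eta\le K\eta$. ∎

The next lemma produces the nearly empty layer.

**Lemma A.3.** *For $L\ge1$ and $0<\theta<1$, there exist $\epsilon\in(0,\theta]$ and $\kappa>0$, depending only on $L$ and $\theta$, such that every $\kappa$-clean member $G$ of radius at most $L$ has the following properties.*

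*(i) For every $s\in[0,\epsilon]$, the other members of its family cover at most a fraction $\theta$ of $\partial G^s$.*

*(ii) For some $s\in(0,\epsilon]$, the other family covers at most a fraction $2\theta$ of $\partial G^s$.*

*Proof.* Rescale $G$ to the unit ball. The members of its family are then balls whose centers are at least $1/(L\sqrt p)$ apart. Let $\lambda\le1/4$ be small, put $\ell=\lambda^2/L$, and let $\epsilon\le\ell/8$. Fix $s\in[0,\epsilon]$. The sphere $\partial G^s$ has radius $R\in[1,1+2\epsilon/p]$.

*Small balls.* Consider the balls of radius at most $\lambda/(L\sqrt p)$ that meet this sphere, and choose a point in each intersection. The intersection lies in a cap of chordal radius $2\lambda/(L\sqrt p)$ about that point. The caps of chordal radius $1/(4L\sqrt p)$ about the same points are disjoint. Up to a hemisphere, the area of a cap is a convex function of its angular radius. These balls therefore cover at most a fraction $K\lambda$.

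*Reduction to a plane.* Let $x$ be uniform on $\partial G^s$, let $w$ be a uniform unit vector orthogonal to $x$, and let $\Pi$ be their span. Suppose that $x$ lies in a ball of the family with radius $r>\lambda/(L\sqrt p)$, and take the first such ball. Let $z$ be the component of its center orthogonal to $x$, so that $|z|\le r$. Its section by $\Pi$ is a disc of squared radius
$$r^2-|z|^2+(z^\top w)^2\ge r^2w_1^2,$$
where $w_1$ is the coordinate along $z$, taken along any axis of $x^\perp$ if $z=0$. By F1, the disc has radius at least $\ell/p$, except with probability $K\lambda$.

Given $\Pi$, the point $x$ is uniform on the circle of radius $R$. It remains to bound the expected fraction of that circle covered by discs of radius at least $\ell/p$.

Because $G$ is clean, there are radii
$$R_1\in[1-\epsilon/p,\,1),\qquad R_2\in[1+\ell/(2p),\,1+\ell/p]$$
such that $Z$ covers at most a fraction $2\kappa/\epsilon$ of each of the two corresponding spheres.

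Consider a disc of radius $t\ge\ell/p$ that meets the circle of radius $R$ and has its center at distance $y_0$ from the origin. Put $y_\pm=y_0\pm t$, so that $y_-<R<y_+$. On the circle of radius $y$, the disc cuts an arc of half-angle $\phi(y)$, where
$$\sin^2\frac{\phi(y)}2=\frac{(y-y_-)(y_+-y)}{4yy_0},\tag{A.3}$$
with the right side truncated to $[0,1]$. If $y_0=0$, use the limiting value. Viewed as sets of directions, these arcs are concentric. There are two cases.

*Discs with $y_-\le1-2\epsilon/p$.* Here $R-y_-\le4(R_1-y_-)$ and $y_+-R\le y_+-R_1$. Thus (A.3) gives $\phi(R)\le\pi\phi(R_1)$. The arc at radius $R_1$ lies in both $G$ and another member of its family, so it lies in $Z$. By the first part of F6, these discs cover an expected fraction at most $K\kappa/\epsilon$.

*Discs with $y_->1-2\epsilon/p$.* These do not contain the origin, and
$$R-y_-\le\frac{4\epsilon}p,\qquad R_2-y_-\ge\frac{\ell}{4p},\qquad y_+-R\le2t,\qquad y_+-R_2\ge\frac t2.$$
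Thus (A.3) gives $\phi(R)\le K\sqrt{\epsilon/\ell}\,\phi(R_2)$. We take $\epsilon$ small enough that this factor is below one. The arcs at radius $R_2$ are disjoint outside $Z$. By the second part of F6, these discs cover an expected fraction at most $K(\sqrt{\epsilon/\ell}+\kappa/\epsilon)$.

The total covered fraction is at most $K(\lambda+\sqrt{\epsilon/\ell}+\kappa/\epsilon)$. Choosing $\lambda$, $\epsilon$ and $\kappa$ in that order proves (i).

We may also require $\kappa\le\theta\epsilon$. Then $Z$ covers at most a fraction $\theta$ of $\partial G^s$ for some $s\in(0,\epsilon]$. A point covered by just one of the two families lies in $Z$, so (ii) follows from (i). ∎

**Lemma A.4.** *There are absolute constants $L\ge1$ and $\gamma_2>0$ with the following property. Let $E$ be a member of radius at most one, and let $0<s,s'\le\gamma_2$. If the other family covers at most a fraction $\gamma_2$ of $\partial E^{s'}$, then its members of radius greater than $L$ cover at most a fraction $\gamma_1/4$ of $\partial E^{-s}$.*

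*Proof.* Use volume-preserving coordinates in which $E$ is a ball centered at zero. Let $R$ and $R'$ be the radii of $E^{-s}$ and $E^{s'}$, and let $\Sigma$ be the matrix of the other family. Take $x$ uniform on $\partial E^{-s}$ and an independent uniform unit vector $w$. Consider the line through $x$ in direction $\xi=\Sigma^{1/2}w$.

Since $\operatorname{tr}\Sigma\ge p$, the quantity $|\xi|^2$ is at least a convex combination of the variables $pw_i^2$, in an eigenbasis of $\Sigma$. Jensen's inequality and F1 bound the mean of $|\xi|^{-1/2}$ by $K$. Hence $P(|\xi|<\lambda)\le K\sqrt\lambda$.

Suppose that $x$ lies in a member of the other family of radius greater than $L$, and let $F$ be the first one. As in the preceding proof, the chord of $F$ on our line has half-length at least $L|w_1||\xi|$, where the coordinate $w_1$ is determined by $x$ and $F$. This is at least $L\lambda^2/\sqrt p$, except with probability $K\sqrt\lambda$.

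The chord of $E^{s'}$ has squared half-length $R'^2-R^2+(x^\top\xi)^2/|\xi|^2$, whose mean is at most $K/p$. Its half-length is therefore at most $1/(\lambda\sqrt p)$, except with probability $K\lambda^2$. Take $L=2\lambda^{-3}$. Outside these exceptional events, the chord of $F$ is the longer one, so it contains an endpoint of the chord of $E^{s'}$.

It remains to bound the probability that an endpoint is covered. Condition on $\xi$. The projection of $x$ on $\xi^\perp$ has density $k_pR^{2-p}(R^2-|z|^2)^{-1/2}$ on $\{|z|<R\}$, with $k_p$ depending only on $p$. On that set this density is at least the corresponding density for radius $R'$. The total variation distance between the two projected laws is thus
$$P(w_1^2\le1-R^2/R'^2)\le K\sqrt{\gamma_2}.$$
Under the law for $R'$, an endpoint is covered with probability at most $2\gamma_2$.

The fraction in the lemma is therefore at most $K(\sqrt\lambda+\sqrt{\gamma_2})$. Choose $\lambda$ and $\gamma_2$ small. ∎

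## A.2 Rigidity of Approximate Packings

Define the defect of a member by
$$\operatorname{def}(G)=\min\Big\{|G|,\ \min_{G'}|G\triangle G'|\Big\},$$
where $G'$ ranges over the other family.

**Proposition A.5.** *For every $\beta>0$ there is a constant $K_\beta$, depending only on $\beta$, such that*
$$\sum_{\operatorname{rad}G\le1}\operatorname{def}(G)\le K_\beta\,\eta+\beta\sum_G\operatorname{def}(G).$$

*Proof.* Fix $L$ and $\gamma_2$ from Lemma A.4. Let $\theta_0$ be a small absolute constant, specified in Step 1. Let $\epsilon_0$ and $\kappa_0$ be given by Lemma A.3 for $(2L,\theta_0)$. Fix a small absolute constant $\tau\le\min(\epsilon_0\sqrt{\theta_0},\gamma_1^2/2)$.

Call two ellipsoids *close* if $|G\triangle G'|\le\tau\min(|G|,|G'|)$. A member $G$ is *matched* if some member of the other family is close to it. In that case choose one as its partner $G'$. An unmatched member satisfies
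$$\operatorname{def}(G)\ge\tau|G|/2.\tag{A.4}$$

**Step 1: Matched members.** We show that
$$\sum_{G\text{ matched},\ \operatorname{rad}G\le L}|G\triangle G'|\le K\eta.\tag{A.5}$$
In this sum, both $G$ and $G'$ have radius at most $2L$.

Suppose that both are $\kappa_0$-clean and that $\delta=|G\triangle G'|/|G|>0$. Put $t=\delta/\sqrt{\theta_0}\le\epsilon_0$. A point of $G'\setminus G$ lies outside $G^t$, or in $Z$, or in the part of $G^t\setminus G$ covered by the family of $G$. Lemmas A.1(ii) and A.3(i) give
$$|G'\setminus G|\le\frac{K\delta^2}{t}|G|+|Z\cap G'|+2\theta_0t|G|\le K\sqrt{\theta_0}\,|G\triangle G'|+|Z\cap G'|.$$
The same bound holds with $G$ and $G'$ exchanged. Its constant comes only from Lemma A.1, so we can choose $\theta_0$ with $K\sqrt{\theta_0}\le1/4$. Then
$$|G\triangle G'|\le2|Z\cap G|+2|Z\cap G'|.$$

If several members share a partner, each except the first has at least half of its volume inside the first. These repeated members have total volume at most $2\eta$, so they contribute at most $2\eta$ to (A.5). After their removal, every member occurs in at most two pairs. Pairs containing an unclean member contribute at most $K\eta$, by Lemma A.2. The remaining pairs contribute at most $K\eta$, by (A.2). This proves (A.5).

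**Step 2: Agreement of chords.** Let $\theta>0$ be small, and take $\epsilon$ and $\kappa$ from Lemma A.3 for $(L,\theta)$. Let $\mathcal U$ be the set of unmatched $\kappa$-clean members of radius at most $L$. For $G\in\mathcal U$, let $G^+$ be the dilate supplied by Lemma A.3(ii).

Fix a unit vector $v$. For an ellipsoid $G$ with center $m$, matrix $\Sigma$ and radius $r$, define
$$\pi_G(x)=\frac{r^2-|x-m|_\Sigma^2}{|v|_\Sigma^2}.$$
This quadratic polynomial is positive exactly on $G$. There it equals the product of the distances from $x$ to the endpoints of the chord through $x$ in direction $v$.

For $G\in\mathcal U$, call $x\in G$ *exceptional for $G$* if either of the following holds:

- $x\notin G^{-\sqrt\theta}$;
- the other family covers an endpoint of the chord of $G^+$ through $x$ in direction $v$.

These points have volume at most $K\sqrt\theta|G|$. This is immediate for the first kind. For the second, make $G^+$ a ball and choose a uniform point in it. A randomly selected endpoint of its chord has density $pw_1^2$ relative to the uniform law on the sphere. That density has second moment at most three, so Cauchy–Schwarz and Lemma A.3(ii) give the bound.

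At a nonexceptional point,
$$\frac{\pi_{G^+}(x)}{\pi_G(x)}\le1+\frac{e^{2\theta/p}-1}{1-e^{-2\sqrt\theta/p}}\le1+K\sqrt\theta.$$
Let $E,F\in\mathcal U$ belong to different families, and let $x\in E\cap F$ be exceptional for neither. The chord of $F$ lies within that of $E^+$, and the chord of $E$ lies within that of $F^+$. Hence $\pi_F(x)\le\pi_{E^+}(x)$ and $\pi_E(x)\le\pi_{F^+}(x)$. It follows that
$$|\pi_F(x)-\pi_E(x)|\le K\sqrt\theta\,\pi_E(x).\tag{A.6}$$

Let $Y$ be the union of $Z$, all exceptional points, all members that are not $\kappa$-clean, and the sets $G\setminus G'$ for matched $G$ of radius at most $L$. By Lemma A.2, (A.4) and (A.5),
$$|Y|\le K_\theta\,\eta+K\sqrt\theta\sum_G\operatorname{def}(G),\tag{A.7}$$
where $K_\theta$ depends only on $\theta$.

**Step 3: Unmatched members.** Fix an absolute $s_0\le\min(\gamma_1,\gamma_2)$ so small that the conclusion of Lemma A.1(i) implies closeness whenever $s\le s_0$. Assume $\theta\le s_0/2$.

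Let $E\in\mathcal U$ have radius at most one. We claim that, if $\theta$ is below an absolute constant, then $Y$ covers more than a fraction $\gamma_1/20$ of $\partial E^{-s}$ for every $s\in[s_0/2,s_0]$.

Suppose otherwise for some $s$, and use coordinates that make $E$ a ball. A point $x\in\partial E^{-s}\setminus Y$ lies in exactly one member $F(x)$ of the other family. Call such a point *regular* if $F(x)$ has radius at most $L$. By Lemma A.4, all but a fraction $\gamma_1/20+\gamma_1/4$ of the sphere is regular.

For regular $x$, the member $F(x)$ is clean. It is also unmatched. Otherwise its partner would contain $x$, because $x\notin Y$. That partner would be $E$, because $x\notin Z$, whereas $E$ is unmatched. Thus $F(x)\in\mathcal U$, and (A.6) gives
$$|\pi_{F(x)}(x)-\pi_0|\le K\sqrt\theta\,\pi_0,\tag{A.8}$$
where $\pi_0>0$ is the constant value of $\pi_E$ on $\partial E^{-s}$.

Take independent uniform points $x,x'$ on this sphere, and let $\Gamma$ be the great circle through them. Given $\Gamma$, the point $x$ is uniform on it.

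Let $F$ be a member of the other family that does not contain $\Gamma$, and let $I$ be a component arc of $F\cap\Gamma$. On $\Gamma$, the function $\pi_F-\pi_0$ is a trigonometric polynomial of degree at most two. It equals $-\pi_0$ at the ends of $I$. By F4, the inequality in (A.8) holds on at most a fraction $K\theta^{1/8}$ of $I$.

All these arcs are disjoint outside $Z$, and $Z\subset Y$. Applying F6 and averaging over $\Gamma$ gives
$$P\{x\text{ is regular and }\Gamma\not\subset F(x)\}\le K\theta^{1/8}+\gamma_1/5.$$
For small $\theta$, it follows that $x$ is regular and $x'\in F(x)$ with probability at least $1-\gamma_1$. By independence, some single member $F$ misses at most a fraction $\gamma_1$ of $\partial E^{-s}$.

This $F$ is convex and contains the center of $E$. It covers at most a fraction $2\theta\le\gamma_1$ of $\partial E^+$, and hence at most that fraction of the larger sphere $\partial E^s$. By Lemma A.1(i), $E$ and $F$ are close. This contradiction proves the claim.

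Integrating the claim over $s$ gives $|E|\le K|Y\cap E|$. By (A.2), the members of $\mathcal U$ of radius at most one have total volume at most $K(|Y|+\eta)$. Matched members are controlled by (A.5), and unclean members by Lemma A.2. The proposition follows from (A.7) on choosing $\theta$ small in terms of $\beta$. ∎

## A.3 Proof of Theorem 1

Write $\mathcal E(a,b)=B(a)+B(b)+\|f_a-f_b\|_1$. We use the same formulas for *submixtures*, obtained by deleting clusters without renormalizing. Deletion does not increase $B$.

Given a pairing of the clusters of $a$ and $b$, index the pairs by $c$. Let $E_c(t)$ and $F_c(t)$ be the level ellipsoids of $a_c$ and $b_c$. An unpaired cluster is paired with the zero function, whose level sets are empty. Define
$$u_\rho(E,F)=I(\operatorname{rad}E\le\rho)\min(|E|,|E\triangle F|),$$
with $u_\rho(\emptyset,F)=0$, and
$$\operatorname{cost}_\rho=\sum_c\int_0^\infty\big\{u_\rho(E_c(t),F_c(t))+u_\rho(F_c(t),E_c(t))\big\}\,dt.$$

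**Lemma A.6.** *Let $a$ and $b$ be submixtures, each with centers at least $\rho/\sqrt p$ apart in its own norm. For every $\beta>0$, some pairing satisfies*
$$\operatorname{cost}_\rho\le K_\beta\,\mathcal E(a,b)+\beta D(a,b).$$
*If $a$ and $b$ have the same centers and scatter matrix, one may pair equal centers.*

*Proof.* At each level $t$, rescale by $1/\rho$, apply Proposition A.5 to the nonempty level ellipsoids, and scale back. By (2.3), the quantities $\eta=\eta_t$ satisfy
$$\int\eta_t\,dt\le2B(a)+2B(b)+\|\psi_a-\psi_b\|_1\le3\mathcal E(a,b).$$
The sum of all defects integrates to at most $2D(a,b)$.

We next bound the distance between the centers $\mu$ and $m$ of close ellipsoids $E$ and $F$. Reflection through $m$ preserves $F$, so $|E\triangle(2m-E)|\le2\tau|E|$. The left side equals
$$2|E|\,P\big(|U_1|\le|m-\mu|_\Sigma/\operatorname{rad}E\big),$$
where $U$ is uniform in the unit ball and $\Sigma$ is the matrix of $E$. The density of $\sqrt pU_1$ is bounded below on $[-1,1]$ by an absolute constant. Hence $|m-\mu|_\Sigma\le K\tau\operatorname{rad}E/\sqrt p$. The same holds with $E$ and $F$ exchanged.

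Pair two clusters if, at some level, their ellipsoids are close and one has radius at most $\rho$. Both radii are then at most $2\rho$. Since $\tau$ can be taken as small as we wish, the centers are less than $\rho/(2\sqrt p)$ apart in both norms. By separation, each cluster is paired at most once.

Consider a level ellipsoid $G$ of radius at most $\rho$. If $\operatorname{def}(G)<\tau|G|/2$, the ellipsoid attaining its defect is close to it and so belongs to the paired cluster. The contribution of $G$ to the cost then equals $\operatorname{def}(G)$. Otherwise that contribution is at most $|G|\le2\operatorname{def}(G)/\tau$. Integrating Proposition A.5, with $\beta\tau/4$ in place of $\beta$, gives the bound.

With equal centers and scatter matrices, this construction pairs only equal centers. Pairing the remaining equal centers cannot increase the cost. ∎

Order the clusters of $a\in\mathcal M$ by decreasing probability. Call a cluster *$\rho$-crowded* if an earlier center is at distance less than $\rho/\sqrt p$ from its center. Let $W(\rho)$ be the total probability of these clusters. Deleting them leaves the separation required in Lemma A.6.

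**Lemma A.7.** $W(\rho)\,\nu_g[\rho/2,\infty)\le2B(a)$.

*Proof.* Consider two balls of radius $r\ge\rho/2$ whose centers are within $\rho/\sqrt p$. Their intersection contains a ball of radius $r\sqrt{1-1/p}$, so they share at least half of their volume.

By the levelwise representation, a crowded cluster $c$ and its earlier neighbor $l$ therefore satisfy
$$\int\min(a_c,a_l)\ge\tfrac12\,\omega_c\,\nu_g[\rho/2,\infty).$$
Sum over crowded $c$ and use the identity $f_a-\psi_a=\sum_{c\ge2}\min(a_c,\max_{l<c}a_l)$. ∎

*Proof of Theorem 1.* Let $a$ be as in (2.2), and let $b_j(x)=\alpha_jh(|x-m_j|_\Lambda)$. Abbreviate $\mathcal E=\mathcal E(a,b)$ and $D=D(a,b)$.

Let $\rho_0$ be the smaller of a median of $\nu_g$ and a median of $\nu_h$. Both measures give mass at least $1/2$ to $[\rho_0,\infty)$. By symmetry, assume $\nu_g(0,\rho_0]\ge1/2$.

Put $\rho=2\rho_0$. By Lemma A.7, the $\rho$-crowded clusters of the two mixtures have total probability at most $4\mathcal E$. Delete them, apply Lemma A.6, and restore them as unpaired clusters. After enlarging $K_\beta$, we obtain a pairing of $a$ and $b$ with
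$$\operatorname{cost}_\rho\le\zeta:=K_\beta\mathcal E+\beta D.\tag{A.9}$$
The constant $\beta$ will be chosen last.

**Step 1: Cluster probabilities.** Let $V$ be the volume of a ball of radius $\rho_0$, and set $\chi(v)=\max\{0,\min(v,2V-v)\}$. This function is 1-Lipschitz and satisfies $\chi(v)\le v$. It vanishes at the volume of any ellipsoid of radius greater than $\rho$. Consequently,
$$\big|\chi(|E|)-\chi(|F|)\big|\le u_\rho(E,F)+u_\rho(F,E).$$

Put $J_g=\int\chi(v_g(y))\,dy$ and define $J_h$ likewise. Then $J_g\ge\nu_g(0,\rho_0]\ge1/2$. Integrating the last display over levels gives
$$\sum_c|\omega_cJ_g-\alpha_cJ_h|\le\zeta.$$
Both sets of probabilities sum to one, so $|J_g-J_h|\le\zeta$. Hence
$$\sum_c|\omega_c-\alpha_c|\le4\zeta.\tag{A.10}$$

**Step 2: Centers and scatter matrices.** Consider a pair of nonzero clusters. Let $E'_c(t)$ have center $m_c$, matrix $\Lambda$, and the radius of $E_c(t)$. The sets $E'_c$ and $F_c$ are nested, and $|E'_c|=|E_c|$. Thus $|E'_c\triangle F_c|\le|E_c\triangle F_c|$, and
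$$|E_c\triangle E'_c|\le2\min(|E_c|,|E_c\triangle F_c|).$$

By F5, the ratio $\phi_c(r)=|E_c\triangle E'_c|/|E_c|$ is a nonincreasing function of the common radius $r$. Since $\nu_g(0,\rho]\ge1/2$, summing over these pairs yields
$$\sum_c\omega_c\int\phi_c\,d\nu_g\le2\sum_c\omega_c\int_{(0,\rho]}\phi_c\,d\nu_g\le4\zeta.$$
Here $\int\phi_c\,d\nu_g$ is the $L^1$ distance between $g(|x-\mu_c|_\Sigma)$ and $g(|x-m_c|_\Lambda)$.

Define $a'_j(x)=\alpha_jg(|x-m_j|_\Lambda)$. Combining the last bound with (A.10) and (2.1), we get
$$D(a,a')\le8\zeta,\qquad \mathcal E':=\mathcal E(a',b)\le\mathcal E+16\zeta.\tag{A.11}$$

**Step 3: Generators.** The mixtures $a'$ and $b$ differ only in their generators, so they have the same function $W$. Put $\Delta=\int|g(|x|)-h(|x|)|\,dx$. We show that
$$\Delta\le K\mathcal E'.\tag{A.12}$$
Let $K_{1/4}$ be the constant in Lemma A.6 for $\beta=1/4$, and put $\gamma=1/(4+4K_{1/4})$.

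If $W\le\gamma$ everywhere, the first cluster has probability at least $1-\gamma$. Then $\mathcal E'\ge(1-2\gamma)\Delta$. If $W>\gamma$ everywhere, letting $\rho\downarrow0$ in Lemma A.7 gives $\gamma\le2\mathcal E'$. Since $\Delta\le2$, (A.12) holds in both cases.

Otherwise, choose $\rho_1$ with $W(\rho_1)\le\gamma<W(2\rho_1)$. Lemma A.7 gives
$$\nu_g[\rho_1,\infty)+\nu_h[\rho_1,\infty)\le2\mathcal E'/\gamma.$$
Delete the $\rho_1$-crowded clusters from both $a'$ and $b$. For the resulting submixtures, $\mathcal E$ is at most $\mathcal E'+\gamma\Delta$ and $D$ is at most $\Delta$.

For any two sets,
$$|E\triangle F|\le\min(|E|,|E\triangle F|)+\min(|F|,|E\triangle F|).$$
Integrate this over the levels of the remaining pairs with equal centers. Ellipsoids of radius greater than $\rho_1$ contribute at most $2\mathcal E'/\gamma$. The others contribute $\operatorname{cost}_{\rho_1}$. By Lemma A.6,
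$$(1-\gamma)\Delta\le K_{1/4}(\mathcal E'+\gamma\Delta)+\frac\Delta4+\frac{2\mathcal E'}\gamma.$$
Since $\gamma(1+K_{1/4})=1/4$, this proves (A.12).

Finally, (A.9), (A.11) and (A.12) give
$$D\le8\zeta+\Delta\le K(1+K_\beta)\mathcal E+K\beta D,$$
where $K$ does not depend on $\beta$. Since $D\le2$ is finite, choosing $\beta=1/(2K)$ completes the proof. ∎

## A.4 Proofs of Theorems 2 and 3

*Proof of Theorem 2.* Parametrize $\mathcal S_d$ by $\Sigma^{-1}$, the centers, the probabilities, and the heights $g_i$ and squared radii $y_i$ of the steps, with zero padding. This uses at most $Kd$ real parameters. Up to a null set, and by our choice of version,
$$\psi_s(x)=\max_{c,i}\ \omega_cg_i\,I\{(x-\mu_c)^\top\Sigma^{-1}(x-\mu_c)<y_i\}.$$
Membership of $x$ in $\{\psi_s>\psi_{s'}\}$ is therefore a Boolean function of at most $Kd^4$ polynomial inequalities of degree at most three in the parameters.

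A class defined by $N$ inequalities of degree at most $j$ in $l$ parameters has VC dimension at most $2l\log_2(8ejN)$ (Goldberg and Jerrum, 1995). Our class thus has VC dimension at most $Kd\log d$.

Let $P$ have density $f_q$. The standard VC bound gives $E\|P_n-P\|_d\le K(d\log d/n)^{1/2}$. By the bounded-difference inequality, $\|P_n-P\|_d$ exceeds its mean by $u$ with probability at most $e^{-2nu^2}$. For both results, see Devroye and Lugosi (2001).

Choose $K_0$ so that $\lambda_d\ge E\|P_n-P\|_d+\sqrt{d/n}$ for every $P$. Then $\Xi=\sup_d(\|P_n-P\|_d-\lambda_d)_+$ satisfies
$$E\,\Xi\le\sum_d\int_0^\infty e^{-2d-2nu^2}\,du\le K/\sqrt n.$$

Fix $s\in\mathcal S_d$, and put
$$R=B(q)+2D(q,s)+\lambda_d+\Xi+1/n.$$
By (2.1), both $T(s,d)$ and $T(\hat b,\hat d)$ are at most $R$. With $d'=\max(d,\hat d)$, it follows that $B(s)$, $B(\hat b)$ and $\lambda_{d'}$ are at most $R$, and that $\|P_s-P_{\hat b}\|_{d'}\le4R$.

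Integrating over $\{\psi_s>\psi_{\hat b}\}$ and $\{\psi_{\hat b}>\psi_s\}$ gives $\|\psi_s-\psi_{\hat b}\|_1\le10R$. Hence $\|f_s-f_{\hat b}\|_1\le12R$. Theorem 1 gives $D(s,\hat b)\le KR$, and then (2.1) gives
$$M(q,\hat b)+D(q,\hat b)\le KR.$$
Let $s$ be $a$ with its generator replaced by an $m$-step approximation, and take $d=p^2+kp+m$. If $d\le n$, taking expectations gives the bound in (4.2) for this $m$. If $d>n$, that bound is trivial. Optimizing over $m$ proves (4.2).

Suppose that $D(q,\hat b)<t$. Every true cluster is then paired with a fitted cluster of probability greater than $t$, and every other fitted cluster has probability less than $t$. Thus $\hat k(t)=k^*$, and Markov's inequality gives the second assertion.

For (4.3), put $w=1+\sigma$ and $S=\log g(|U|)-E\log g(|U|)$. Round the centered value of $\log g$ down to the grid
$$\{w\tan(i\pi/2m):|i|<m\},$$
and set the generator to zero below the lowest grid point. This gives a nonincreasing function $\underline g\le g$ with fewer than $2m$ steps.

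A bounded grid cell containing $y$ has length at most $K(w^2+y^2)/(wm)$. By Chebyshev's inequality, $S$ falls in an unbounded cell with probability at most $K/m^2$. Therefore
$$\int\{g(|x|)-\underline g(|x|)\}\,dx\le\frac{K(w^2+\sigma^2)}{wm}+\frac K{m^2}\le\frac{Kw}m.$$
Normalizing $\underline g$ at most doubles the error, so $\varepsilon_{2m}(g)\le Kw/m$. Taking $m=\lceil(w^2n/\log n)^{1/3}\rceil$ proves (4.3). ∎

*Proof of Theorem 3.* Put $\delta=E\log\{f_a(X)/\psi_a(X)\}$. On $[1/k,1]$ we have $1-u\le-\log u\le2(1-u)\log k$. Hence
$$B(a)\le\delta\le2B(a)\log k.$$
The hypothesis and the inequality $\log u\ge2(1-u^{-1/2})$ give
$$\delta\ge E\log\frac{f_a(X)}{\psi_b(X)}\ge2-2\int\sqrt{f_a\psi_b}=\int\big(\sqrt{f_a}-\sqrt{\psi_b}\big)^2+B(b).$$
Thus $B(b)\le\delta$, and Cauchy–Schwarz gives $\|f_a-f_b\|_1\le2\sqrt\delta+\delta$.

By Theorem 1 and (2.1), $M(a,b)+D(a,b)\le K(\sqrt\delta+\delta)$. The left side is at most three, so it is at most $K\sqrt\delta$. ∎
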